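# Spectral Learning of Tree-Structured HMMs: A Short Proof by Equivariance

Claude

*Autonomous unpublished manuscript*

## Abstract

We give a short proof of the consistency theorem of Zhang, Song, Chen and Chaudhuri for spectral learning of hidden Markov models with tree-structured hidden states, including its finite sample form. The algorithm and the assumptions are unchanged, and the sample size we require is smaller.

Most of the original proof follows sampling error through a sequence of ill-conditioned operations. We observe that these operations commute with changes of basis. They can therefore be analyzed in coordinates where every matrix that they invert or whiten is close to the identity. The resulting bound is strong enough that the guarantee for the tensor power method, which the original proof imports, can also be proved in about a page.

## 1 Introduction

In this paper, we revisit the algorithm of [11] for learning a hidden Markov model (HMM) whose hidden state is structured by a known tree. The algorithm handles each node using only the path from the root to that node. It projects the observations along the path, symmetrizes their moments, whitens the resulting tensor, and decomposes it by the power method. The main theorem of [11] states that this procedure is consistent (Theorem 1 there), with an explicit sample size (Theorem 2 there).

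The proof in [11] bounds in turn the errors of the subspaces, the symmetrization matrices, the symmetrized moments, the whitening matrix and its pseudoinverse. Each stage has its own perturbation argument and contributes its own condition number.

Our proof rests on three ideas. The first and main idea is *equivariance*: after the projection step, the estimator does not depend on the bases in which the data are written. We choose bases indexed by the hidden states. Condition numbers then enter once, when the sampling error is converted to these bases, and symmetrization and whitening take a few lines. The second idea is that a projection only needs to be well conditioned on the true subspace. This property passes directly to Kronecker products, since singular values multiply. The third idea is to spend part of the accuracy gained on the power method, which for small noise reduces to a single scalar recursion.

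Besides elementary linear algebra and probability, we use only McDiarmid's inequality and the Eckart–Young theorem. We do not use Wedin's theorem, perturbation theory for pseudoinverses, or any existing guarantee for tensor decomposition.

### 1.1 Related Work

The model, the algorithm and the theorems are due to [11], as are the reduction to paths and the identity satisfied by the exact symmetrized moments. We know of no later proof of these theorems. The algorithm builds on [6, 2, 1], and our bound on raw moments is the one in [6].

Stage-by-stage analyses of whitening appear in [5] and [7, Section 3.5.3], and [3] also treats symmetrization. For a single node, our subspace bound is essentially Lemma 9 of [5]. Using equivariance to remove a mixing matrix from an error analysis is a classical idea in source separation [4]. We apply it to three views at once, each with its own change of basis.

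[1, Theorem 5.1] analyzes the robust tensor power method on symmetric tensors, and [9, 10] refine the treatment of deflation and noise. Appendix F takes two ideas from [1]: following ratios of coordinates, and using the smallness of deflation errors near the remaining components. It is shorter because it tolerates less noise. It also allows non-symmetric input, which matters because the empirical tensor of [11] is in general not symmetric.

## 2 The Model

**Probabilistic Model.** Let $V$ be the node set of a rooted tree with $D$ nodes. We write $\mathrm{pa}(u)$ for the parent of $u$ and $H_u$ for the set of nodes on the path from the root to $u$. Let $d=\max_u|H_u|$.

At time $t$, node $u$ has a hidden state $z_t^u\in[m]$ and an observation $x_t^u$, encoded as a standard basis vector of $\mathbb R^n$. The state $z_1^u$ is drawn given $z_1^{\mathrm{pa}(u)}$. The state $z_{t+1}^u$ is drawn given $z_t^u$ and $z_{t+1}^{\mathrm{pa}(u)}$, by a rule that does not depend on $t$. At the root the parent is omitted. Given all hidden states, the observations are independent, and the law of $x_t^u$ is column $z_t^u$ of the matrix $O^u\in\mathbb R^{n\times m}$. The data are $N$ iid copies of $(x_1,x_2,x_3)$.

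**Tensors.** The tensor $M(V_1,V_2,V_3)$ is the trilinear form $(a,b,c)\mapsto M(V_1a,V_2b,V_3c)$, and similarly for lower orders. Norms without a subscript are Euclidean or operator norms, so
$$\|M(V_1,V_2,V_3)\|\le\|M\|\|V_1\|\|V_2\|\|V_3\|,\qquad \|M\|\le\|M\|_F .$$
We write $s_k(A)$ for the $k$-th largest singular value of $A$.

**Co-occurrence Matrices and Tensors.** For $H\subseteq V$, let $z_t^H=(z_t^v)_{v\in H}$ and $x_t^H=\bigotimes_{v\in H}x_t^v$. We write $P_{1,3}^{H,H}=\mathbb E[x_1^H\otimes x_3^H]$, $P_{1,2,3}^{H,u,H}=\mathbb E[x_1^H\otimes x_2^u\otimes x_3^H]$, and so on. Each is a joint probability table, and a hat denotes its empirical version.

## 3 Algorithm

### 3.1 The Full Algorithm

Algorithm 1 is the observation recovery algorithm of [11], with its decomposition subroutine written out.

**Algorithm 1 (Observation Matrix Recovery).** For each $v\in V$, let $\hat U^v$ consist of the top $m$ left singular vectors of $\hat P_{1,2}^{v,v}$. Then do the following for each $u\in V$, with $H=H_u$ and $\hat U^H=\bigotimes_{v\in H}\hat U^v$.

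1. **Project.** Form the views $y_1=(\hat U^H)^\top x_1^H$, $y_2=(\hat U^u)^\top x_2^u$ and $y_3=(\hat U^H)^\top x_3^H$. Let $\hat Y_{st}$ and $\hat Y_{123}$ be the sample means of $y_s\otimes y_t$ and $y_1\otimes y_2\otimes y_3$.
2. **Symmetrize.** Set $\hat S_1=\hat Y_{23}\hat Y_{13}^{-1}$ and $\hat S_3=\hat Y_{21}\hat Y_{31}^{-1}$. Let $\hat M_2$ be the symmetric part of $\hat S_1\hat Y_{12}$, and let $\hat M_3=\hat Y_{123}(\hat S_1^\top,I,\hat S_3^\top)$.
3. **Whiten.** From the SVD of $\hat M_2$, compute $B$ with $B^\top\hat M_2B=I$. Set $\hat G=\hat M_3(B,B,B)$.
4. **Decompose.** Run Algorithm 2 on $\hat G$ to get $\hat v_1,\dots,\hat v_m$. Set $\hat\theta_i=\hat G(\hat v_i,\hat v_i,\hat v_i)\,B^{-\top}\hat v_i$.
5. **Output** $\hat O^u=\hat U^u(\hat\theta_1,\dots,\hat\theta_m)$.

**Algorithm 2 (Robust Tensor Power Method [1]).** Set $\tilde G=\hat G$. An *update* replaces $x$ by $\tilde G(I,x,x)/\|\tilde G(I,x,x)\|$, leaving $x$ unchanged if the denominator vanishes. Repeat the following round $m$ times.

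1. Draw $L$ independent uniform unit vectors and apply $K$ updates to each.
2. Select the result maximizing $\tilde G(x,x,x)$, and apply $K$ more updates to get $\hat v$.
3. Output $\hat v$ and $\hat\lambda=\tilde G(\hat v,\hat v,\hat v)$, and subtract $\hat\lambda\hat v^{\otimes3}$ from $\tilde G$.

### 3.2 Performance Guarantees

We work throughout under the two rank conditions of [11].

**Assumption 1 (Node-wise Rank Condition).** The matrices $O^u$ and $P_{1,2}^{u,u}$ have rank $m$ at every node $u$.

**Assumption 2 (Path-wise Rank Condition).** The matrix $P_{1,2}^{H_u,H_u}$ has rank $m^{|H_u|}$ at every node $u$.

**Theorem 1 (Consistency).** *Run Algorithm 1 with $L\ge Cm^2\ln(mDN)$ and $K\ge5+\log_2\ln N$, where $C$ is a sufficiently large absolute constant. For all large $N$, with probability at least $1-2/N$, there are permutation matrices $\Pi^u$ such that*
$$\|O^u-\hat O^u\Pi^u\|\le C'\sqrt{(\ln N)/N}\qquad\text{for all }u\in V,$$
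*where $C'$ depends only on the model.*

Appendix C states the finite sample form, which also covers the remaining parameters. Appendices B, D and E replace the proof in [11]. Appendix F proves the power method guarantee.

## A Recovering the Initial and Transition Probabilities

Let $W^u$ be the joint probability table of $(z_1^u,z_1^{\mathrm{pa}(u)})$, and let $Q^u$ be that of $(z_2^u,z_2^{\mathrm{pa}(u)},z_1^u)$. The parent is omitted at the root. These are the tables that [11] estimates. Normalizing them gives the conditional initial and transition probabilities.

**Algorithm 3.** Let $Z$ be one of these tables, with modes belonging to the nodes $u_1,\dots,u_k$, where $k\le3$. Let $P$ be the table of the corresponding observations. Output
$$\hat Z=\hat P\big((\hat O^{u_1})^{\dagger\top},\dots,(\hat O^{u_k})^{\dagger\top}\big).$$

## B Main Lemmas

Define
$$\sigma_1=\min_u s_m(O^u),\qquad \sigma_2=\min_u s_m(P_{1,2}^{u,u}),\qquad \sigma_3=\min_u s_{m^{|H_u|}}(P_{1,3}^{H_u,H_u}),$$
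and let $\pi_{\min}=\min_{u,i}\Pr(z_2^u=i)$ and $\Lambda=\pi_{\min}^{-1/2}$. In this section we fix a node $u$ and write $H=H_u$ and $p_h=\Pr(z_2^H=h)$.

### B.1 Partitioning

**Lemma 1.** *The process $(z_t^H,x_t^H)$ is an HMM with observation matrix $O^H=\bigotimes_{v\in H}O^v$, and every $p_h$ is positive. Moreover, $\sigma_1,\sigma_2,\sigma_3,\pi_{\min}\in(0,1]$ and $\sigma_3\le1/m$.*

*Proof.* The set $H$ is closed under taking parents, so its variables are generated without reference to other nodes. They therefore form an HMM, and independence of the emissions gives the formula for $O^H$. If $w$ is its initial law and $T$ its column-stochastic transition matrix, then
$$P_{1,1+k}^{H,H}=O^H\operatorname{diag}(w)(T^\top)^k(O^H)^\top\qquad(k=1,2).$$
By Assumption 2, $\operatorname{diag}(w)$ and $T$ are invertible. Hence $P_{1,3}^{H,H}$ has rank $m^{|H|}$, and $p=Tw$ is positive because $T$ has no zero row. With Assumption 1, this gives all the positivity claims.

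The columns of $O^u$ have norm at most $1$, so $\sigma_1\le1$. A matrix of joint probabilities is a convex combination of matrices $e_ie_j^\top$, so its singular values sum to at most $1$. Thus $\sigma_2,\sigma_3\le1/m$. ∎

### B.2 Equivariance

**Lemma 2.** *Let $A_1,A_2,A_3$ be invertible, and use primes for quantities computed from the views $y_t'=A_t^{-1}y_t$. If $\hat Y'_{13}$ is invertible and $\hat M_2'$ is positive definite, then steps 2–4 of Algorithm 1 are well defined. Moreover, $B'=A_2^\top B$ satisfies*
$$B'^\top\hat M_2'B'=I,\qquad \hat G=\hat M_3'(B',B',B'),\qquad B^{-\top}=A_2B'^{-\top}.$$

*Proof.* From $\hat Y_{st}=A_s\hat Y'_{st}A_t^\top$ we get $\hat S_t=A_2\hat S_t'A_t^{-1}$ for $t=1,3$. So each of the vectors $\hat S_1y_1$, $y_2$, $\hat S_3y_3$ is $A_2$ times its primed version. Averaging their products over the sample gives
$$\hat M_2=A_2\hat M_2'A_2^\top,\qquad \hat M_3=\hat M_3'(A_2^\top,A_2^\top,A_2^\top).$$
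The claims follow by substitution. ∎

### B.3 Hidden Coordinates

We now choose the bases. Let $Y_{st}$ and $Y_{123}$ be the expected moments of the views. These expectations are over a fresh draw from the model, with the matrices $\hat U^v$ held fixed. Write
$$\Theta=(\theta_1,\dots,\theta_m)=(\hat U^u)^\top O^u,\qquad \lambda_i=\Pr(z_2^u=i)^{-1/2}\in[1,\Lambda].$$
Let $A_2$ have columns $\theta_i/\lambda_i$. For $t=1,3$, let $A_t$ have columns $\sqrt{p_h}\,\mathbb E[y_t\mid z_2^H=h]$. All three matrices are square.

**Lemma 3.** *Suppose $Y_{13}$ and $\Theta$ are invertible. Then each $A_t$ is invertible, and*
$$\|A_t\|\le1,\qquad \|A_1^{-1}\|,\|A_3^{-1}\|\le\|Y_{13}^{-1}\|,\qquad\|A_2^{-1}\|\le\Lambda\|\Theta^{-1}\|.$$
*There is a matrix $J$ with $JJ^\top=I$ such that the views $y_t'=A_t^{-1}y_t$ satisfy*
$$Y'_{13}=I,\qquad Y'_{21}=Y'_{23}=J,\qquad \|Y'_{123}\|\le\Lambda,\qquad Y'_{123}(J^\top,I,J^\top)=\sum_i\lambda_ie_i^{\otimes3}.$$

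*Proof.* Since $\|y_t\|\le1$, we have $\|A_t\|_F\le1$. By Lemma 1 the views are independent given $z_2^H$, so $Y_{13}=A_1A_3^\top$. The bounds on the inverses follow from
$$A_1^{-1}=A_3^\top Y_{13}^{-1},\qquad A_3^{-1}=A_1^\top Y_{13}^{-\top},\qquad A_2^{-1}=\operatorname{diag}(\lambda)\Theta^{-1}.$$

Given $z_2^H=h$, the views $y_1'$ and $y_3'$ have mean $e_h/\sqrt{p_h}$. The view $y_2'$ has mean $\lambda_{h_u}e_{h_u}$, where $h_u$ is the state of $u$ in $h$. Hence $Y'_{13}=I$, and
$$Y'_{21}=Y'_{23}=J:=\sum_h\sqrt{p_h}\,\lambda_{h_u}e_{h_u}e_h^\top,\qquad Y'_{123}=\sum_h\lambda_{h_u}\,e_h\otimes e_{h_u}\otimes e_h .$$
For unit vectors $a,b,c$ we get $|Y'_{123}(a,b,c)|\le\Lambda\sum_h|a_hc_h|\le\Lambda$. Finally, $\sum_{h:h_u=i}p_h=\lambda_i^{-2}$ gives
$$JJ^\top=\sum_hp_h\lambda_{h_u}^2e_{h_u}e_{h_u}^\top=I,\qquad Y'_{123}(J^\top,I,J^\top)=\sum_hp_h\lambda_{h_u}^3e_{h_u}^{\otimes3}=\sum_i\lambda_ie_i^{\otimes3}.\qquad∎$$

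## C Finite Sample Guarantees

**Theorem 2.** *There is an absolute constant $C$ with the following property. Let $\epsilon>0$ and $\delta,\beta\in(0,1)$. Run Algorithms 1 and 3 on the same sample, with $L\ge Cm^2\ln(mD/\beta)$ and $K\ge5+\log_2\ln N$. Suppose*
$$N\ge C\ln\frac{2D}{\delta}\cdot\max\Big(\frac{D^2}{\sigma_2^2\sigma_3^2},\ \frac{m}{\sigma_1^2\sigma_2^2},\ \frac{m^2}{\sigma_1^6\sigma_3^6\pi_{\min}^3},\ \frac{m}{\sigma_1^8\sigma_2^2\epsilon^2},\ \frac{m^2}{\sigma_1^{14}\sigma_3^6\pi_{\min}^4\epsilon^2}\Big).\tag{1}$$
*Then, with probability at least $1-\delta$ over the sample and at least $1-\beta$ over the random starts, the columns of each $\hat O^u$ can be reordered so that*
$$\|\hat O^u-O^u\|\le\epsilon,\qquad\|\hat W^u-W^u\|\le\epsilon,\qquad\|\hat Q^u-Q^u\|\le\epsilon\qquad\text{for all }u\in V.$$
*The ordering chosen at a node is used in every estimate involving that node.*

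*With $\epsilon_0=\min(\epsilon,1)$, the conclusion already holds when*
$$N\ge C\ln\frac{2D}{\delta}\cdot\max\Big(\frac{d}{\sigma_2^2},\ \frac{m^4}{\sigma_1^2\sigma_3^4\pi_{\min}^2},\ \frac{m}{\sigma_1^2\sigma_2^2\epsilon_0^2},\ \frac{m}{\sigma_1^6\sigma_3^4\pi_{\min}^3\epsilon_0^2}\Big).\tag{2}$$

The first part with $\beta=0.1$ is Theorem 2 of [11], where $L$ and $K$ are left implicit. We write $\ln(2D/\delta)$ for its $\ln(D/\delta)$. This changes only the constant when $D/\delta\ge2$, and it keeps the threshold from vanishing when $D=1$ and $\delta\to1$.

Condition (1) implies (2) by Lemma 1. The first term of (2) is at most the first term of (1). The second is at most the third term of (1), because $m\sigma_3\le1$. The last two are at most the last two terms of (1) if $\epsilon\le1$, and at most its second and third terms if $\epsilon>1$.

## D Proofs

From now on we assume (2), and without loss of generality $\epsilon\le1$. Put
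$$\eta=\frac{1+\sqrt{\ln(7D/\delta)}}{\sqrt N},\qquad \xi=\frac{8\Lambda\eta}{\sigma_1\sigma_3^2}.$$
These will bound the sampling error in the original and the hidden coordinates, respectively. Let $c>0$ be a sufficiently small absolute constant. For $C$ large enough, the four terms of (2) give
$$\sqrt d\,\eta\le c\sigma_2,\qquad m^2\Lambda\xi\le c,\qquad \sqrt m\,\eta/\sigma_2\le c\epsilon\sigma_1,\qquad \sqrt m\,\Lambda^2\xi\le c\epsilon\sigma_1^2.\tag{3}$$

We write $\mathcal O(a)$ for a scalar, vector, matrix or tensor whose norm is at most an absolute constant times $a$. These constants do not depend on $c$ or $C$. If $X=I+\mathcal O(\xi)$, then $X^{-1}=I+\mathcal O(\xi)$ by the geometric series. If $X$ is also symmetric, then $X^{\pm1/2}=I+\mathcal O(\xi)$ by diagonalization.

### D.1 Raw Moments Concentration

For each $u$, with $H=H_u$, consider the tables $P_{1,2}^{u,u}$, $P_{1,2}^{H,u}$, $P_{2,3}^{u,H}$, $P_{1,3}^{H,H}$, $P_{1,2,3}^{H,u,H}$ and the two tables used by Algorithm 3. Let $E$ be the event that $\|\hat P-P\|_F\le\eta$ for all of them.

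McDiarmid's inequality [8] states that if changing one of $N$ independent inputs changes $f$ by at most $b$, then $\Pr(f>\mathbb Ef+t)\le e^{-2t^2/(Nb^2)}$. For $f=\|\hat P-P\|_F$ we have $b=\sqrt2/N$ and $\mathbb Ef\le(\mathbb Ef^2)^{1/2}\le1/\sqrt N$. Each table therefore violates the bound with probability at most $\delta/(7D)$, and $\Pr(E)\ge1-\delta$.

We now fix a sample in $E$. The only remaining randomness is that of Algorithm 2.

### D.2 Subspace Concentration

**Lemma 4.** *At every node $u$, the matrices $\Theta$ and $Y_{13}$ are invertible, and*
$$\|O^u-\hat U^u\Theta\|\le2\sqrt m\,\eta/\sigma_2,\qquad\|\Theta^{-1}\|\le2/\sigma_1,\qquad\|Y_{13}^{-1}\|\le2/\sigma_3.$$

*Proof.* Fix $v\in V$. Let $P=P_{1,2}^{v,v}$ and $\Gamma=I-\hat U^v(\hat U^v)^\top$, and let the columns of $U^v$ be an orthonormal basis of $\operatorname{range}(O^v)$. By Assumption 1, this range equals $\operatorname{range}(P)$.

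By the Eckart–Young theorem, $\hat U^v(\hat U^v)^\top\hat P$ is a best approximation of rank at most $m$ to $\hat P$ in operator norm. Hence $\|\Gamma\hat P\|\le\|\hat P-P\|\le\eta$, and so $\|\Gamma P\|\le2\eta$. Since $U^v=PP^\dagger U^v$, we get
$$\|\Gamma U^v\|\le2\eta/\sigma_2 .$$
Together with $\|O^v\|\le\sqrt m$, this proves the first bound.

Let $F^v=(\hat U^v)^\top U^v$. By Pythagoras and (3),
$$s_{\min}(F^v)^2\ge1-4\eta^2/\sigma_2^2\ge1-1/(2d).$$
Singular values multiply under Kronecker products, so $F^H=\bigotimes_{v\in H}F^v$ has $s_{\min}(F^H)^2\ge1/2$. By Lemma 1, the rows and columns of $P_{1,3}^{H,H}$ lie in the range of $U^H=\bigotimes_{v\in H}U^v$. The other two bounds now follow from
$$\Theta=F^u\big[(U^u)^\top O^u\big],\qquad Y_{13}=F^H\big[(U^H)^\top P_{1,3}^{H,H}U^H\big](F^H)^\top,$$
since the bracketed matrices have smallest singular values at least $\sigma_1$ and $\sigma_3$. ∎

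### D.3 Accuracy of Tensor Decomposition

We use the following guarantee, which is proved in Appendix F.

**Lemma 5.** *There are absolute constants $c_1,C_1>0$ with the following property. Let $v_1,\dots,v_m$ be an orthonormal basis of $\mathbb R^m$, let $1\le\lambda_i\le\Lambda$, and let $0<\gamma\le c_1/m^2$. Suppose a tensor $\hat G$, not necessarily symmetric, satisfies $\|\hat G-\sum_i\lambda_iv_i^{\otimes3}\|\le\gamma$. If $L\ge C_1m^2\ln(m/\beta)$ and $K\ge5+\log_2\ln(\Lambda/\gamma)$, then with probability at least $1-\beta$ the outputs of Algorithm 2 can be ordered so that, for all $i$,*
$$\|\hat v_i-v_i\|\le8\gamma/\lambda_i,\qquad|\hat\lambda_i-\lambda_i|\le5\gamma.\tag{4}$$

The next lemma is the entire analysis of symmetrization, whitening and unwhitening.

**Lemma 6.** *At every node $u$, with probability at least $1-\beta/D$, the vectors $\hat\theta_i$ can be ordered so that $\hat\theta_i=\theta_i+\mathcal O(\Lambda^2\xi)$ for all $i$.*

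*Proof.* We work in the coordinates of Lemma 3. By Lemmas 3 and 4, the views $y_1',y_2',y_3'$ are images of $x_1^H,x_2^u,x_3^H$ under linear maps of norms at most $2/\sigma_3$, $2\Lambda/\sigma_1$ and $2/\sigma_3$. These three bounds exceed $1$, and their product is $\xi/\eta$. Hence every primed empirical moment used in step 2 is within $\xi$ of its expected value.

Lemma 3 now gives, for $t=1,3$,
$$\hat S_t'=(J+\mathcal O(\xi))(I+\mathcal O(\xi))^{-1}=J+\mathcal O(\xi).$$
Since $JJ^\top=I$ and $\|Y_{123}'\|\le\Lambda$, it follows that
$$\hat M_2'=I+\mathcal O(\xi),\qquad\hat M_3'=\sum_i\lambda_ie_i^{\otimes3}+\mathcal O(\Lambda\xi).$$

In particular Lemma 2 applies, and $R=(\hat M_2')^{1/2}B'$ is orthogonal. Both $B'=(\hat M_2')^{-1/2}R$ and $B'^{-\top}=(\hat M_2')^{1/2}R$ equal $R+\mathcal O(\xi)$. Therefore
$$\hat G=\hat M_3'(B',B',B')=\sum_i\lambda_i(R^\top e_i)^{\otimes3}+\mathcal O(\Lambda\xi),$$
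where the sum has norm at most $\Lambda$.

Apply Lemma 5 with failure probability $\beta/D$ and with $\gamma$ a large absolute multiple of $\Lambda\xi$. Its hypotheses hold by (3) and because $\Lambda/\gamma\le1/\xi\le N$. We obtain $\hat v_i=R^\top e_i+\mathcal O(\Lambda\xi)$, and hence
$$\hat G(\hat v_i,\hat v_i,\hat v_i)\,B'^{-\top}\hat v_i=\big(\lambda_i+\mathcal O(\Lambda^2\xi)\big)\big(e_i+\mathcal O(\Lambda\xi)\big)=\lambda_ie_i+\mathcal O(\Lambda^2\xi).$$
The matrix $A_2$ has norm at most $1$. It maps the left side to $\hat\theta_i$ by Lemma 2, and it maps $\lambda_ie_i$ to $\theta_i$. ∎

## E Putting Everything Together

*Proof of Theorem 2.* With probability at least $1-\beta$, the conclusion of Lemma 6 holds at all nodes. Order the columns of each $\hat O^u$ accordingly. This reorders the matching modes in Algorithm 3 in the same way.

(1) *Observation matrices.* By Lemmas 4 and 6 and by (3),
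$$\|\hat O^u-O^u\|\le\|(\hat\theta_1,\dots,\hat\theta_m)-\Theta\|_F+\|\hat U^u\Theta-O^u\|=\mathcal O\big(\sqrt m\,\Lambda^2\xi+\sqrt m\,\eta/\sigma_2\big)=\mathcal O(c\epsilon\sigma_1).$$
For small $c$ this is at most $\epsilon\sigma_1/2\le\epsilon$. It follows that $\hat O^u$ has full column rank, with
$$\|(\hat O^u)^\dagger\|\le2/\sigma_1,\qquad X^u:=(\hat O^u)^\dagger O^u=I+(\hat O^u)^\dagger(O^u-\hat O^u)=I+\mathcal O(c\epsilon).$$

(2) *Initial and transition tables.* Let $Z$ and $P$ be as in Algorithm 3. Independence of the emissions gives $P=Z((O^{u_1})^\top,\dots,(O^{u_k})^\top)$. Hence
$$\hat Z=Z\big((X^{u_1})^\top,\dots,(X^{u_k})^\top\big)+(\hat P-P)\big((\hat O^{u_1})^{\dagger\top},\dots,(\hat O^{u_k})^{\dagger\top}\big).$$
Since $\|Z\|\le1$ and $k\le3$, the first term is $Z+\mathcal O(c\epsilon)$. The second has norm at most $8\eta/\sigma_1^3\le\xi/\sigma_1^2\le c\epsilon$. Thus $\|\hat Z-Z\|\le\epsilon$ for small $c$. ∎

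*Proof of Theorem 1.* Take $\delta=\beta=1/N$ and $\epsilon=C'\sqrt{(\ln N)/N}$. If $C'$ is large enough in terms of the model, then (2) holds for all large $N$. ∎

## F The Tensor Power Method

For symmetric $\hat G$, Theorem 5.1 of [1] gives (4) whenever $\gamma$ is at most a small constant times $\min_i\lambda_i/m$, with its own choices of $L$ and $K$. This is the result that [11] imports. The proof below uses neither that theorem nor symmetry.

*Proof of Lemma 5.* Algorithm 2 commutes with orthogonal changes of basis, so we may assume $v_i=e_i$. The constant $c_1$ is taken small enough for the numerical inequalities below, and a maximum over the empty set is $0$.

We use induction on the rounds. Suppose the outputs so far satisfy (4) and are indexed by a set $F\subsetneq[m]$. Let $\tilde G$ be the current tensor and let $\lambda_*=\max_{j\notin F}\lambda_j$. It suffices to show that, with probability at least $1-\beta/m$, the next output satisfies (4) for some $i\notin F$.

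(1) *Deflation error.* Define $\rho(x)$ by
$$\tilde G(I,x,x)=\sum_{j\notin F}\lambda_jx_j^2e_j+\rho(x).$$
The initial error contributes at most $\gamma\|x\|^2$ to $\|\rho(x)\|$. With $b=\langle\hat v_j-e_j,x\rangle$, each $j\in F$ contributes the negative of
$$\hat\lambda_j\langle\hat v_j,x\rangle^2\hat v_j-\lambda_jx_j^2e_j=x_j^2(\hat\lambda_j\hat v_j-\lambda_je_j)+\hat\lambda_jb(2x_j+b)\hat v_j .$$
By (4) we have $\|\hat\lambda_j\hat v_j-\lambda_je_j\|\le13\gamma$, $|b|\le8\gamma\|x\|$ and $|\hat\lambda_jb|\le16\gamma\|x\|$. So this vector has norm at most $45\gamma|x_j|\|x\|+128\gamma^2\|x\|^2$.

Let $a=\max_{j\in F}|x_j|$. Summing over $F$, and using $45ma\|x\|\le\|x\|^2+(23ma)^2$ and $m^2\gamma\le c_1$, we get
$$\|\rho(x)\|\le3\gamma\|x\|^2+a^2/200.\tag{5}$$

(2) *Convergence.* Call $x$ *good for $i$* if
$$i\notin F,\qquad\lambda_i\ge0.95\lambda_*,\qquad r:=\max_{j\ne i}|x_j|/|x_i|\le3/4 .$$
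We claim that $K$ updates from such an $x$ give a vector that, together with its value under $\tilde G$, satisfies (4) for $i$.

Put $\tau=\gamma/\lambda_i$. An update is unaffected by multiplying $x$ by a nonzero scalar, so take $x_i=1$. Then $a\le r$ and $\|x\|^2\le1+mr^2$. By (5), the next iterate is the normalization of $e_i+q+\rho(x)/\lambda_i$, where
$$q_i=0,\qquad\|q\|_\infty\le r^2/0.95,\qquad\|\rho(x)\|/\lambda_i\le3\tau+r^2/100\le0.01 .$$
The new ratio is therefore at most
$$\frac{r^2/0.95+r^2/100+3\tau}{0.99}\le1.1r^2+4\tau\le\max(1.2r^2,\,48\tau).$$
By induction, after $t$ updates we have $r\le\max(0.9^{2^t}/1.2,\,48\tau)\le3/4$.

The choice of $K$ gives $0.9^{2^{K-1}}\le\gamma/\Lambda\le\tau$, so $r\le48\tau$ before the last update. In that update,
$$\|q+\rho(x)/\lambda_i\|\le3\tau+\mathcal O(\sqrt m\,\tau^2)\le4\tau.$$
Normalization at most doubles the distance to $e_i$, so the final unit vector $x$ has $\|x-e_i\|\le8\tau$. Consequently $1-x_i$ and $\sum_{j\ne i}x_j^2$ are both $\mathcal O(\tau^2)$, and (5) gives
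$$|\tilde G(x,x,x)-\lambda_i|\le3\gamma+\mathcal O(\lambda_i\tau^2)\le5\gamma .$$
This proves the claim.

(3) *Some start is good.* Choose $i\notin F$ with $\lambda_i=\lambda_*$. Represent a random start as the direction of a standard Gaussian vector $g$, and let $\ell=\sqrt{2\ln(4m)}$. A union bound gives $\max_{j\ne i}|g_j|\le\ell$ with probability at least $1/2$. Independently, integrating the Gaussian density over an interval of length one gives
$$\Pr(g_i\ge4\ell/3)\ge\frac{e^{-(4\ell/3+1)^2/2}}{\sqrt{2\pi}}\ge e^{-\ell^2-6}=\frac{e^{-6}}{16m^2}.$$
So each start is good for $i$ with probability at least $1/(C_1m^2)$, where $C_1=32e^6$. With probability at least $1-\beta/m$, one of the $L$ starts is good for $i$.

(4) *The selected vector is good.* On that event, step (2) shows that the selected unit vector $x$ has $\tilde G(x,x,x)\ge\lambda_*-5\gamma$. By (5),
$$\sum_{j\notin F}(\lambda_jx_j)\,x_j^2\ge\lambda_*-8\gamma-1/200\ge0.95\lambda_* .$$
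Since $\sum_jx_j^2=1$, some $k\notin F$ has $\lambda_kx_k\ge0.95\lambda_*$. This forces $\lambda_k\ge0.95\lambda_*$ and $x_k\ge0.95$. Every other coordinate then has absolute value below $1/3$, so $x$ is good for $k$. By step (2), the last $K$ updates produce an output satisfying (4) for $k$, which completes the induction. ∎
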